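\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\lk}{\operatorname{link}}
\newcommand{\st}{\operatorname{star}}
\newcommand{\dist}{\operatorname{dist}}
\title{\textsc{GraphSAT} on manifolds -- finiteness theorems for surfaces and flag triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A triangulation is totally satisfiable if every boolean formula with one variable per vertex and one clause per facet is satisfiable, however the negations are placed. Karve and Hirani found a few totally satisfiable triangulations of closed surfaces, and showed that each compact surface also has an unsatisfiable one. We ask whether a totally satisfiable triangulation of a connected manifold without boundary can be large. For surfaces it cannot: there are only finitely many examples, over all surfaces together. In every dimension $d\ge2$ we prove that a totally satisfiable flag triangulation has diameter at most $9$, and we deduce that there are only finitely many of these for each $d$. The flag hypothesis cannot be dropped when $d\ge6$, since there are then totally satisfiable spheres of every size. For general triangulations, the number of clauses per facet needed to make all large ones unsatisfiable is of order $2^d/d^2$. Finiteness without the flag hypothesis remains open in dimensions $3$, $4$ and $5$.
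\end{abstract}
\maketitle

\section{Introduction}

We study how the size of a triangulated manifold affects the boolean formulae that it can carry. Our setting is the \textsc{GraphSAT} problem of Karve and Hirani \cite{KH21}. A hypergraph stands for all the formulae in conjunctive normal form (Cnfs) obtained by turning each edge into a clause. It is \emph{totally satisfiable} if all of these are satisfiable, and \emph{unsatisfiable} otherwise. A triangulation is identified with the hypergraph of its facets.

In dimension one size plays no role, because every cycle is totally satisfiable \cite{KH20}. In dimension two, Karve and Hirani \cite{KH21} showed that the tetrahedron, two triangulated prisms and the six-vertex projective plane are totally satisfiable. They found by computer that a minimal torus and a minimal Klein bottle are not, and they built an unsatisfiable triangulation of each compact surface by inserting a special planar configuration. They also observed that the triangular tiling of the plane becomes totally satisfiable when alternate tiles are removed. These examples suggest asking whether a large triangulation with no missing tiles can be totally satisfiable. We have not found this question in the literature.

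Below, degrees and distances refer to the graph of vertices and edges, and triangulations are counted up to isomorphism.

\begin{thm}\label{thm-surface}
A totally satisfiable triangulation of a connected surface without boundary has maximum degree at most $28$ and diameter at most $7$. Hence there are only finitely many such triangulations, over all surfaces together.
\end{thm}

A simplicial complex is \emph{flag} if every set of pairwise adjacent vertices is a face. Barycentric subdivisions are examples. We state the next results for the pseudomanifolds of \S\ref{sec-triangulations}, which include all triangulations of connected manifolds without boundary.

\begin{thm}\label{thm-flag}
Let $d\ge2$. A totally satisfiable flag $d$-pseudomanifold has diameter at most $9$. For each $d$ there are only finitely many of them.
\end{thm}

The diameter bound does not depend on $d$, although a single clause excludes only a fraction $2^{-d-1}$ of the assignments. Without the flag hypothesis the behaviour in high dimensions is quite different. Let $K^m$ denote $K$ with every facet repeated $m$ times. Let $\mu(d)$ be the least $m$ such that $K^m$ is unsatisfiable for all but finitely many finite $d$-pseudomanifolds $K$. Theorem \ref{thm-surface} gives $\mu(2)=1$.

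\begin{thm}\label{thm-stacked}
For every $d\ge6$ and $n\ge d+2$ there is a totally satisfiable triangulation of the $d$-sphere with $n$ vertices. Moreover, as $d\to\infty$,
\[
\frac{2^{d+1}}{e\,d(d+2)}\;<\;\mu(d)\;\le\;(1+o(1))\,\frac{2^{d+1}}{d^2}.
\]
\end{thm}

The usual counting criteria do not decide these questions. Random negations make a $k$-uniform hypergraph unsatisfiable once it has about $2^k$ edges per vertex (see, for example, \cite{Scheder}), whereas a triangulated $2$-sphere has fewer than two triangles per vertex. Total satisfiability is guaranteed when each vertex lies in at most $(2/e-o(1))2^k/k$ edges, and this is asymptotically optimal \cite{GST}. For $3$-uniform hypergraphs, however, the corresponding threshold is three. Earlier work on planar formulae \cite{Pilz} and on colourings of triangulated manifolds \cite{LM} concerns given or restricted patterns of negations, while here the pattern is ours to choose.

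Section \ref{sec-def} fixes notation and gives three rules for deriving clauses. Section \ref{sec-surface} treats surfaces. Section \ref{sec-flag} treats flag triangulations and draws the consequences for infinite ones. Section \ref{sec-stacked} proves Theorem \ref{thm-stacked}, and Section \ref{sec-conclusion} lists what remains open. No proof uses a computer.

\section{Definitions and notation}\label{sec-def}

We write $ab$ for $\{a,b\}$, and we write $A+v$ and $A-v$ for adding and removing a vertex.

\subsection{Hypergraphs and Cnfs}

A \emph{hypergraph} $H$ is a multiset of finite nonempty sets, called its edges. A \emph{clause on} an edge has one literal for each vertex of the edge, so exactly one assignment of those vertices falsifies it. A \emph{Cnf on} $H$ has one clause on each edge. We allow parallel edges to carry equal clauses. This does not affect which hypergraphs are unsatisfiable in the sense of \cite{KH21}. Two parts of a hypergraph are \emph{disjoint} if they share no edge. They may share vertices.

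\subsection{Yielding a clause}

Let $A$ be a finite set of vertices. We say that $H$ \emph{yields} $A$, and write $H\vdash A$, if there are an assignment $p$ of $A$ and a Cnf on $H$ such that no satisfying assignment extends $p$. By negating variables we may take $p$ to be any prescribed assignment of $A$. In particular, $H\vdash\emptyset$ means that $H$ is unsatisfiable.

\begin{lemma}\label{lem-rules}
The following rules hold.
\begin{enumerate}
\item A hypergraph yields each of its edges. If $H\vdash A$, $H\subseteq H'$ and $A\subseteq A'$, then $H'\vdash A'$.
\item If $H_0\vdash A_0$ and $H_1\vdash A_1$, with $H_0$ and $H_1$ disjoint, then $H_0\cup H_1\vdash(A_0\cup A_1)-v$ for every vertex $v$.
\item If $H\vdash A$ and $\alpha$ is a finite set of new vertices, then $\{\alpha\cup f: f\in H\}\vdash\alpha\cup A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rule (1) is immediate. For (2), fix an assignment $p$ of $(A_0\cup A_1)-v$, and choose a Cnf on $H_i$ that excludes the extension of $p$ by $v=i$. For (3), add the variables of $\alpha$ to every clause as positive literals, and assign $0$ to all of them.
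\end{proof}

Rule (2) is resolution with no clause used twice, known as read-once resolution \cite{IM}. It also underlies the smoothing rules of \cite{KH21}. We use the following cases without comment, always for disjoint parts. Two parts yielding $uv$ together yield $u$. Parts yielding $u$ and $uv$ together yield $v$. Two parts yielding $v$ together are unsatisfiable.

\subsection{Triangulations}\label{sec-triangulations}

For a face $\alpha$ of a simplicial complex, $\st(\alpha)$ is the set of facets containing $\alpha$. The complex $\lk(\alpha)$ consists of the faces disjoint from $\alpha$ whose union with $\alpha$ is a face.

A \emph{$0$-pseudomanifold} is a pair of points. For $d\ge1$, a \emph{$d$-pseudomanifold} is a nonempty connected simplicial complex, possibly infinite, in which each vertex link is a finite $(d-1)$-pseudomanifold. These are usually called normal pseudomanifolds without boundary. For $d=2$ they are exactly the triangulations of connected surfaces without boundary.

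We use some standard facts that follow from the definition by induction. Each facet has $d+1$ vertices. The link of a face with $d$ vertices is a pair of points, and the link of a nonempty face with $d-1$ vertices is a cycle. The \emph{dual graph}, which joins two facets when they share $d$ vertices, is connected. Consequently no $d$-pseudomanifold is a proper subcomplex of another.

In a flag complex, $\lk(\alpha)$ is the flag complex induced on the common neighbours of $\alpha$. In particular, a link that is a cycle is an induced cycle of length at least $4$. Every flag $d$-pseudomanifold has two nonadjacent vertices, namely those in the link of any face with $d$ vertices.

Finally, $B_r(s)$ denotes the set of facets that have a vertex at distance less than $r$ from $s$. This set is finite, and
\begin{equation}\label{eq-balls}
B_r(s)\cap B_r(t)=\emptyset\qquad\text{whenever }\dist(s,t)\ge2r.
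\end{equation}

\section{Satisfiability of triangulated surfaces}\label{sec-surface}

Throughout this section $K$ is a $2$-pseudomanifold.

\subsection{Patches}

A \emph{patch} is a finite set of triangles that induces a connected subgraph of the dual graph containing a cycle. The star of a vertex is an example.

\begin{lemma}\label{lem-patch}
A patch yields every side of each of its triangles.
\end{lemma}

\begin{proof}
Let $T_0,\dots,T_k$ be a path in the dual graph, let $f$ be a side of $T_0$, and let $x\in T_k\setminus f$. We claim that the path yields $f+x$. If $x\in T_0$, then $f+x=T_0$. Otherwise, by induction on $k$, the triangles $T_1,\dots,T_k$ yield $(T_0\cap T_1)+x$. We combine them with $T_0$ by rule (2), removing the vertex of $T_0\setminus f$. This proves the claim.

Now let $T_0,T_1,\dots,T_k$ be a cycle in the patch. Put $f=T_0\cap T_1$ and write $T_0=f+x$. The side $T_0\cap T_k$ differs from $f$, so it contains $x$. By the claim, $T_1,\dots,T_k$ yield $T_0$. Together with $T_0$ itself they yield any side of $T_0$. The same holds for every triangle of the cycle.

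Finally, if a set of triangles yields one side of a triangle $T$ outside the set, then it yields $T$. After adding $T$ it therefore yields any side of $T$. We repeat this along a shortest path in the patch from the cycle to the required triangle.
\end{proof}

\subsection{Vertices of large degree}

\begin{lemma}\label{lem-degree}
If $K$ has a vertex $v$ of degree at least $29$, then $K$ is unsatisfiable.
\end{lemma}

\begin{proof}
Each triangle of $\st(v)$ has one \emph{outer neighbour} in the dual graph, across the side opposite $v$. The outer neighbours of consecutive triangles $vxy$ and $vyz$ are joined through the triangles that contain $y$ but not $v$. Since the dual graph is connected, it follows that the triangles outside $\st(v)$ induce a connected subgraph. If $K$ is infinite, we retain only a finite connected part that contains all the outer neighbours.

Choose a rooted spanning tree of this subgraph. Give each node a weight equal to its number of neighbours in $\st(v)$. The total weight is at least $29$, and the weight of a node plus its degree in the tree is at most $3$. The \emph{branch} at a node consists of the node and its descendants.

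Take a lowest node whose branch has weight at least $5$. The branches at its children have weight at most $4$. Its own branch therefore has weight at most $12$ if it is the root, and at most $8$ otherwise. So while the total weight is at least $13$, we can cut off a branch of weight between $5$ and $8$. Doing this three times splits the tree into four subtrees, each of weight at least $5$.

Colour each triangle of $\st(v)$ by the subtree containing its outer neighbour, and read these triangles in cyclic order. End a first interval as soon as some colour has appeared twice, and retire that colour. End the next interval as soon as an unretired colour has appeared twice within it, retire that colour, and continue. A colour loses at most one triangle to each interval before its own. We therefore obtain four consecutive intervals $I_1,\dots,I_4$ within one turn.

Each $I_j$, together with the subtree of the colour that it retires, is a patch. These four patches are disjoint. The intervals $I_1$ and $I_2$ meet along a side containing $v$, so by Lemma \ref{lem-patch} their patches together yield $v$. The same holds for $I_3$ and $I_4$. Hence $K$ is unsatisfiable.
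\end{proof}

\subsection{Long shortest paths}

\begin{lemma}\label{lem-half2}
If $\dist(s,c)=4$, then $B_4(s)\vdash c$.
\end{lemma}

\begin{proof}
Let $c=x_0,x_1,\dots,x_4=s$ be a shortest path, and let $x_1x_2y$ be a triangle of $K$. The vertex $y$ is not on the path and is not adjacent to $x_4$. Deleting the edge $yx_2$ from the cycle $\lk(x_1)$ leaves a path from $y$ through $c$ to $x_2$. Let $P_1$ and $P_2$ be the sets of triangles of $\st(x_1)$ over the segments from $y$ to $c$ and from $c$ to $x_2$, respectively. Put
\[
R_1=P_1\cup\st(y),\qquad R_2=P_2\cup\bigcup_{i=2}^4\bigl(\st(x_i)\setminus\st(y)\bigr).
\]
No triangle of $R_2$ contains $y$, and no triangle of $P_1$ contains $x_2$, $x_3$ or $x_4$. Hence $R_1$ and $R_2$ are disjoint. Both lie in $B_4(s)$.

The set $R_1$ is a patch. Each of the four pieces of $R_2$ is connected in the dual graph. Consecutive pieces share a triangle, because at most one of the two triangles on $x_ix_{i+1}$ contains $y$. The last piece is all of $\st(x_4)$. So $R_2$ is a patch as well. By Lemma \ref{lem-patch} both patches yield $cx_1$, and together they yield $c$.
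\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-surface}]
The degree bound is Lemma \ref{lem-degree}. Suppose that $\dist(s,t)=8$, and let $c$ be the midpoint of a shortest path from $s$ to $t$. The sets $B_4(s)$ and $B_4(t)$ are disjoint by \eqref{eq-balls}, and both yield $c$. Their union is therefore unsatisfiable. Finally, a graph of maximum degree at most $28$ and diameter at most $7$ has fewer than $28^7$ vertices.
\end{proof}

\begin{remark}\label{rem-bipyramid}
The bipyramid over a cycle of length at most $7$ is totally satisfiable. Indeed, each edge of the cycle lies in two triangles, and exactly one of the four assignments of the poles fails to satisfy either of their clauses. Choose an assignment of the poles for which this happens on at most one edge. What remains is at most two clauses on one edge $ab$, and at most one clause on each edge of the complementary path. A path with one clause per edge excludes at most one assignment of its ends: if an end satisfies its own clause, then the inner vertices can satisfy the others. So at most three assignments of $ab$ are excluded.
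\end{remark}

\section{Satisfiability of flag triangulations}\label{sec-flag}

Throughout this section $K$ is a flag $d$-pseudomanifold with $d\ge2$. From now on, an \emph{edge} is a face with two vertices.

\subsection{Wheels around an edge}

Let $f$ be an edge. A facet $\tau$ of $\lk(f)$ has $d-1$ vertices, and $\lk(\tau)$ is a cycle through $f$. We think of $\st(\tau)$ as a wheel. For a face $\alpha$ of $\lk(f)$, define
\[
W(f,\alpha)=\bigcup\{\st(\tau):\tau\text{ is a facet of }\lk(f)\text{ and }\alpha\subseteq\tau\},
\qquad W(f)=W(f,\emptyset).
\]
Every facet in $W(f,\alpha)$ contains $\alpha$. The next proof branches repeatedly on a pair of nonadjacent vertices, as in the standard proof that a flag $d$-pseudomanifold has at least $2^{d+1}$ facets (compare \cite{Ath}).

\begin{lemma}\label{lem-wheels}
The set $W(f)$ yields each vertex of $f$. For each vertex $u$ of $\lk(f)$, the set $W(f,u)$ yields $f$.
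\end{lemma}

\begin{proof}
We show by downward induction on $|\alpha|$ that $W(f,\alpha)$ has two disjoint subsets, each yielding $\alpha\cup f$. Both statements then follow from rule (2).

Suppose that $\alpha$ is a facet of $\lk(f)$. The cycle $\lk(\alpha)$ consists of $f$ and a path joining the ends of $f$. This path yields $f$ by rule (2), so rule (3) gives the two subsets.

Otherwise, choose nonadjacent vertices $u,u'$ of $\lk(\alpha\cup f)$. The sets $W(f,\alpha+u)$ and $W(f,\alpha+u')$ are disjoint subsets of $W(f,\alpha)$. By induction and rule (2), each yields $\alpha\cup f$.
\end{proof}

\subsection{Forcing a vertex from one side}

The following analogue of Lemma \ref{lem-half2} is the main step towards Theorem \ref{thm-flag}. In a totally satisfiable complex, the wheels of two edges at a common vertex must overlap. We show that this leaves very few possibilities for the shortest paths leading back to a fixed vertex.

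\begin{prop}\label{prop-half}
Let $d\ge3$, and suppose that $B_6(s)$ is totally satisfiable. Then $B_5(s)$ yields every vertex at distance $5$ from $s$.
\end{prop}

\begin{proof}
Write $B_r=B_r(s)$, and call $h(v)=\dist(s,v)$ the \emph{level} of $v$. Let $D(v)$ be the graph induced on the neighbours of $v$ at level $h(v)-1$. We use this notation only when $h(v)\le5$. A clique of $D(v)$ has at most $d$ vertices. Call $v$ \emph{forced} if $B_{h(v)}\vdash v$.

\medskip\noindent
\textbf{Step 1.} \emph{If $v$ is not forced, then every component of $D(v)$ is a clique.}

Otherwise $D(v)$ has an induced path $w,a,w'$. The sets $W(av,w)$ and $W(av,w')$ are disjoint, lie in $B_{h(v)}$, and both yield $av$. So $v$ is forced.

\medskip\noindent
\textbf{Step 2.} \emph{Let $a\in D(c)$ and $b\in D(a)$. Say that a facet $\tau$ of $\lk(ab)$ and a facet $\tau'$ of $\lk(ac)$ collide if $\tau\cup\tau'$ is a face of $K$. Then a colliding pair exists. For each colliding pair, $\tau\cap\tau'$ is a subset of $D(c)$ with at least $d-2$ vertices.}

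The sets $W(ab)$ and $W(ac)$ lie in $B_6$, and both yield $a$. Since $B_6$ is totally satisfiable, they share a facet. This gives a colliding pair. For any such pair, $(\tau\cup\tau')+a$ is a clique, so $|\tau\cup\tau'|\le d$ and $|\tau\cap\tau'|\ge d-2$. The vertices of $\tau\cap\tau'$ are adjacent to both $b$ and $c$, so they lie in $D(c)$.

In particular,
\begin{equation}\label{eq-clique}
b\text{ is adjacent to all vertices of some $(d-1)$-clique of $D(c)$ containing $a$.}
\end{equation}
Thus, whenever $2\le h(c)\le5$, every vertex of $D(c)$ lies in a $(d-1)$-clique of $D(c)$.

\medskip\noindent
\textbf{Step 3.} \emph{Let $Y$ be a component of $D(c)$ that is a clique, and let $a\in Y$. If a vertex $w$ with $h(w)\le h(c)-2$ lies in a facet of $W(ac)$, then $|Y|=d$ and $w$ is adjacent to every vertex of $Y-a$.}

That facet contains a facet $\tau'$ of $\lk(ac)$. The $d-1$ vertices of $\tau'$ are adjacent to $w$, $a$ and $c$, so they lie in $Y-a$. Hence $\tau'=Y-a$.

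\medskip\noindent
\textbf{Step 4.} \emph{Let $h(c)\in\{4,5\}$, and let $Y$ be a component of $D(c)$ that is a clique with fewer than $d$ vertices. Then $d=3$, $|Y|=2$, and both vertices of $Y$ are forced.}

By \eqref{eq-clique}, we have $|Y|=d-1$, and for $a\in Y$ every vertex of $D(a)$ is adjacent to all of $Y$. So $D(a)$ is the same for all $a\in Y$, and it lies in the induced cycle $\lk(Y)$. It also contains a $(d-1)$-clique. Hence $d=3$, and we write $Y=\{a,q\}$.

Suppose that $a$ or $q$ is not forced. By Steps 1 and 2, every component of $D(a)=D(q)$ is then a single edge. Let $bb'$ be one of them, and let $C=\lk(bb')$. This induced cycle contains the edge $aq$. By \eqref{eq-clique} it also contains $D(b)$. Since $h(b)\ge2$, the graph $D(b)$ has an edge $zz'$. Choose the names so that deleting the edges $aq$ and $zz'$ from $C$ leaves a path from $a$ to $z$ and a path from $q$ to $z'$.

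A neighbour of $a$ or $q$ on $C$ cannot have level $h(b)$, since it would then belong to the component $bb'$. Each of the two paths thus has to descend two levels after its first step, and so has length at least $3$. Therefore $q$ and $z$ are at distance at least $4$ in $C$.

Now apply Step 2 to $b\in D(q)$ and $z\in D(b)$. The only neighbour of $b$ in $D(q)$ is $b'$. So a colliding pair has the form $\tau=b'w$ and $\tau'=b'w'$, where $w$ and $w'$ lie on $C$. Here $w$ is adjacent to $z$, the vertex $w'$ is adjacent to $q$, and $w,w'$ are equal or adjacent. As $C$ is induced, $q$ and $z$ are at distance at most $3$ in $C$. This is a contradiction.

\medskip\noindent
\textbf{Step 5.} \emph{Every vertex $c$ of level $5$ is forced.}

Suppose that $c$ is not forced, and let $Y$ be a component of $D(c)$. It is a clique with at least $d-1\ge2$ vertices. For distinct $a,q\in Y$, the set $W(ac,q)$ lies in $B_5$ and yields $ac$. Hence
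\begin{equation}\label{eq-none}
\text{no subset of $B_5$ that is disjoint from $W(ac,q)$ yields $a$.}
\end{equation}
If $|Y|<d$, then $B_4$ contradicts \eqref{eq-none}, by Steps 3 and 4. So $|Y|=d$, and $\lk(Y)$ consists of $c$ and one other vertex $c'$.

Let $E$ be the union of the vertex sets of the graphs $D(a)$ for $a\in Y$. All its vertices have level $3$. By \eqref{eq-clique}, each vertex of $E-c'$ is adjacent to all vertices of $Y$ except exactly one. Step 3 then shows that, for $a\in Y$,
\begin{equation}\label{eq-avoid}
\text{no facet of $W(ac)$ contains a vertex of $D(a)-c'$ or a vertex of level at most $2$.}
\end{equation}

\emph{Every $b\in E-c'$ is adjacent to $c'$.} Let $q$ be the vertex of $Y$ not adjacent to $b$, and let $a\in Y-q$. The set $W(ab)$ lies in $B_5$ and yields $a$, so it meets $W(ac,q)$ by \eqref{eq-none}. This gives a colliding pair $\tau,\tau'$ with $q\in\tau'$. By Step 2 we have $\tau\cap\tau'=Y-a-q$, and hence $\tau'=Y-a$. The remaining vertex of $\tau$ is adjacent to $a$ and to all of $\tau'$, so it is $c$ or $c'$. It is also adjacent to $b$, so it is $c'$.

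It follows that for each $q\in Y$ at most one vertex of $E-c'$ is nonadjacent to $q$. Indeed, such a vertex must be the vertex other than $q$ in the link of $Y-q+c'$. When it exists we call it $b_q$.

\emph{The set $E$ is a clique.} Otherwise two vertices $b_q$ and $b_r$ are nonadjacent. Since $d\ge3$, we can choose $a\in Y-q-r$. The sets $W(ac',b_q)$ and $W(ac',b_r)$ are disjoint subsets of $B_5$, and together they yield $a$. By \eqref{eq-avoid} they are disjoint from $W(ac,q)$. This contradicts \eqref{eq-none}.

\emph{Some $D(a)$ with $a\in Y$ has fewer than $d$ vertices.} The only possible vertices of $D(a)$ are $c'$ and the $b_q$ with $q\ne a$. If every $D(a)$ had $d$ vertices, then $E$ would contain $c'$ and all $d$ vertices $b_q$. Since $Y$ and $E$ are cliques, $\lk(c')$ would contain the boundary of the cross-polytope with antipodal pairs $\{q,b_q\}$. Both are $(d-1)$-pseudomanifolds, so they would be equal. Then $c'$ would be a vertex of level $3$ with no neighbour of level $2$, which is impossible.

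Fix such a vertex $a$, and let $q\in Y-a$. The graph $D(a)$ is a clique, so Step 4 applied to $a$ shows that $d=3$ and that $D(a)$ consists of two forced vertices $b,b'$. We may assume that $b'\ne c'$. Now $B_3\vdash b$ and $W(ab,b')\vdash ab$. These two sets are disjoint, by Step 3 applied to $a$. Their union lies in $B_5$ and yields $a$, and by \eqref{eq-avoid} it is disjoint from $W(ac,q)$. This contradicts \eqref{eq-none}.
\end{proof}

\begin{cor}\label{cor-local}
Let $K$ be a flag $d$-pseudomanifold with $d\ge2$, or any $2$-pseudomanifold. If some vertex is at distance $10$ from $s$, then $B_{16}(s)$ is unsatisfiable.
\end{cor}

\begin{proof}
For $d=2$ this follows from the proof of Theorem \ref{thm-surface}. Let $d\ge3$ and $\dist(s,t)=10$. Both $B_6(s)$ and $B_6(t)$ lie in $B_{16}(s)$, so we may assume that they are totally satisfiable. By Proposition \ref{prop-half}, the sets $B_5(s)$ and $B_5(t)$ both yield the midpoint of a shortest path from $s$ to $t$. They are disjoint by \eqref{eq-balls}.
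\end{proof}

\subsection{The finiteness theorem}

To pass from a link to the whole complex we need several unsatisfiable sets at once.

\begin{prop}\label{prop-many}
For all $d\ge2$ and $r\ge1$ there is a number $N(d,r)$ such that every flag $d$-pseudomanifold with at least $N(d,r)$ vertices contains $r$ pairwise disjoint unsatisfiable sets of facets.
\end{prop}

\begin{proof}
We use induction on $d$. Suppose first that there is a shortest path $x_0,\dots,x_{32r}$. The sets $B_{16}(x_{32j})$ for $0\le j<r$ are unsatisfiable by Corollary \ref{cor-local}, and they are disjoint by \eqref{eq-balls}.

Otherwise the diameter is less than $32r$. By choosing $N(d,r)$ large, we can then guarantee a vertex $v$ whose degree exceeds any given bound.

If $d=2$, let $\lk(v)$ be the induced cycle $y_1,\dots,y_k$ with $k\ge8r$. The vertices $y_2,y_4,\dots,y_{8r}$ are pairwise nonadjacent, so their stars are disjoint. For $1\le j\le2r$, the stars of $y_{4j-2}$ and $y_{4j}$ both yield $vy_{4j-1}$ by Lemma \ref{lem-patch}, and together they yield $v$.

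If $d\ge3$, let $\lk(v)$ have at least $N(d-1,2r)$ vertices. It contains $2r$ disjoint unsatisfiable sets of facets. By rule (3), the corresponding subsets of $\st(v)$ yield $v$.

In both cases we have $2r$ disjoint sets yielding $v$, and we combine them in pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-flag}]
The diameter bound follows from Corollary \ref{cor-local}. Finiteness is the case $r=1$ of Proposition \ref{prop-many}.
\end{proof}

\begin{remark}\label{rem-cross}
The finite list is nonempty in every dimension, because the boundary of the $(d+1)$-dimensional cross-polytope is totally satisfiable. This follows from a standard argument about partitions of the cube. There are exactly $2^{d+1}$ facets, so in an unsatisfiable Cnf the indicator functions of the falsifying sets would sum to $1$. Written in $\pm1$ variables, the indicator belonging to a facet $\sigma$ contains the monomial $\prod_{v\in\sigma}x_v$. No other indicator contains this monomial, so it cannot cancel.
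\end{remark}

\subsection{Infinite triangulations}

An infinite pseudomanifold is connected and locally finite, so it has vertices at every distance from a given one. Corollary \ref{cor-local} therefore gives the following.

\begin{cor}
Let $K$ be a triangulation of a connected noncompact $d$-manifold without boundary. Suppose that $d=2$, or that $d\ge3$ and $K$ is flag. Then $B_{16}(s)$ is unsatisfiable for every vertex $s$.
\end{cor}

In particular, no triangulation of the plane is totally satisfiable. Thus the totally satisfiable tiling in \cite{KH21} has to have missing tiles.

\section{Satisfiability of stacked spheres}\label{sec-stacked}

\subsection{Long totally satisfiable spheres}

For $n\ge d+2$, the simplices $\{j-d-1,\dots,j\}$ with $d+2\le j\le n$ form a stacked $(d+1)$-ball. Its boundary $S_{d,n}$ is a $d$-sphere with $n$ vertices. The facets of $S_{d,n}$ are the first facet $\{1,\dots,d+1\}$, the last facet $\{n-d,\dots,n\}$, and the sets
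\[
\{j-d-1,\dots,j\}-i\qquad(d+2\le j\le n,\quad j-d-1<i<j).
\]
We count satisfying assignments by the method of Rosenfeld \cite{Ros}; see also \cite{WW}.

\begin{lemma}\label{lem-count}
If $1<\beta<2$ and $2dm\le(2-\beta)\beta^{d+1}$, then $S_{d,n}^m$ is totally satisfiable.
\end{lemma}

\begin{proof}
Fix a Cnf on $S_{d,n}^m$, and set aside the clauses on the last facet. Let $a_j$ be the number of assignments of $\{1,\dots,j\}$ that satisfy all remaining clauses within this set. We prove by induction that $a_j\ge\beta a_{j-1}$.

For $0\le j\le d$ we have $a_j=2^j$. The hypothesis gives $m\le(2-\beta)2^d$, so $a_{d+1}\ge2^{d+1}-m\ge\beta a_d$.

Let $j\ge d+2$. The assignments counted by $a_{j-1}$ have $2a_{j-1}$ extensions, and there are $dm$ new clauses. An extension that falsifies a given new clause is determined by its first $j-d-2$ values and its value at the omitted vertex $i$. Hence
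\[
a_j\;\ge\;2a_{j-1}-2dm\,a_{j-d-2}\;\ge\;\Bigl(2-\frac{2dm}{\beta^{d+1}}\Bigr)a_{j-1}\;\ge\;\beta a_{j-1}.
\]
Finally, the clauses on the last facet exclude at most $m\,a_{n-d-1}\le m\beta^{-d-1}a_n<a_n$ of the assignments counted by $a_n$.
\end{proof}

\subsection{The number of clauses needed per facet}

For the opposite bound we use the lower bound theorem for facets.

\begin{theorem*}[Klee \cite{Klee}]
For $k\ge2$, a finite $k$-pseudomanifold with $n$ vertices has at least $kn-(k-1)(k+2)$ facets.
\end{theorem*}

\begin{lemma}\label{lem-upper}
Let $3\le r\le d$, and let $K$ be a $d$-pseudomanifold with at least $2^{d+1}r^2$ facets. Then $K^m$ is unsatisfiable whenever
\[
m\ge\frac{2^{d+1}}{r(r-1)}+2^r.
\]
\end{lemma}

\begin{proof}
We first find a face $\alpha$ with $d+1-r$ vertices that lies in at least $r(r-1)$ facets. Fix a facet $\sigma$. If every facet has fewer than $r$ vertices outside $\sigma$, then the pigeonhole principle gives such an $\alpha\subseteq\sigma$. Otherwise, following a path in the dual graph, we find a facet $\sigma'$ with exactly $r$ vertices outside $\sigma$. Put $\alpha=\sigma\cap\sigma'$. Its link is an $(r-1)$-pseudomanifold with at least $2r$ vertices. By Klee's theorem the link has at least $r(r-1)+2$ facets.

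Any $2^r$ copies of a facet containing $\alpha$ can exclude one prescribed assignment of $\alpha$. Since $r(r-1)\lfloor m/2^r\rfloor\ge2^{d+1-r}$, we can exclude all assignments of $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-stacked}]
Take $\beta=2(d+1)/(d+2)$. Then $(2-\beta)\beta^{d+1}>2^{d+2}/(e(d+2))$. By Lemma \ref{lem-count}, $S_{d,n}^m$ is totally satisfiable for all $n$ whenever $m\le2^{d+1}/(e\,d(d+2))$. This proves the lower bound on $\mu(d)$, and it allows $m=1$ when $d\ge7$. For $d=6$ we have $\beta=7/4$ and $(2-\beta)\beta^7=7^7/4^8>12$, so the lemma again applies with $m=1$.

For the upper bound, apply Lemma \ref{lem-upper} with $r=d-\lceil3\log_2d\rceil$.
\end{proof}

\section{Conclusion and future directions}\label{sec-conclusion}

The table summarizes how many triangulations of closed connected $d$-manifolds are totally satisfiable. The first column is from \cite{KH20}.

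\begin{center}
\begin{tabular}{lcccc}
\hline
 & $d=1$ & $d=2$ & $d=3,4,5$ & $d\ge6$\\
\hline
Flag triangulations & infinitely many & finitely many & finitely many & finitely many\\
All triangulations & infinitely many & finitely many & unknown & infinitely many\\
\hline
\end{tabular}
\end{center}

\subsection{Future directions}

A first test for the unknown entry is whether $S_{d,n}$ stays totally satisfiable for all $n$ when $d=3,4,5$. For large $d$, our two bounds on $\mu(d)$ differ by a factor tending to $e$.

We have not determined the finite list for surfaces. By Remark \ref{rem-bipyramid} it contains a sphere with nine vertices, and the upper bound $28^7$ is presumably far too large. We do not know whether the list contains the icosahedron, or a triangulation of any surface other than the sphere and the projective plane.

Finally, a flag $d$-pseudomanifold has at least $2d+2$ vertices, and the totally satisfiable example in Remark \ref{rem-cross} attains this number. Is there an absolute constant $C$ such that, for all $d\ge2$, every totally satisfiable flag $d$-pseudomanifold has at most $2d+C$ vertices?

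\end{document}
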